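# Deciding Expressibility in Interval Temporal Logic and in PDL for the Alternation-Free μ-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzelli, Molinari, Montanari, Peron and Sala located Halpern and Shoham's interval temporal logic HS, under the homogeneity assumption, among the point-based logics used in model checking. Their comparison concerns whole logics. It does not tell whether one given specification can be stated in terms of intervals.

We prove that this question is decidable, over finite Kripke structures, for every formula of the alternation-free μ-calculus, and more generally for the levels $\Pi_2$ and $\Sigma_2$ of the alternation hierarchy. This holds for both the computation-tree-based and the state-based semantics of HS. For the same formulas, we prove that expressibility in propositional dynamic logic (PDL, with the transition relation as its one atomic program) is decidable. Finally, we show how to decide whether an HS formula with regular expressions as labels is equivalent, under the state-based semantics, to one without them. In each case an equivalent formula is computed when one exists. The decision procedures do not cover the full μ-calculus.

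## 1 Introduction

Interval temporal logics make statements about stretches of a computation. The best known of them is the logic HS of Halpern and Shoham [15]. In model checking, its intervals are the finite paths of a Kripke structure. Under the *homogeneity assumption*, a proposition letter holds on a path when it holds at each of its states [22].

Bozzelli, Molinari, Montanari, Peron and Sala [9] asked what is gained or lost by passing from points to intervals. They proved that HS is equivalent to LTL under a trace-based semantics and to finitary CTL\* under a computation-tree-based semantics ($\mathsf{HS}_{ct}$). Under the state-based semantics ($\mathsf{HS}_{st}$), it is incomparable with LTL, CTL and CTL\*. Their main negative result, that HS cannot express "every computation reaches $p$" under either branching semantics, has a proof tailored to that property. This leaves the general question: given a specification, can one tell whether HS expresses it?

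This is a definability problem for a logic that nests quantifiers over finite paths to any depth. The same is true of the corresponding question for PDL [14], which allows regular path conditions where finitary CTL\* allows star-free ones.

Definability of μ-calculus formulas is decidable when the target is basic modal logic [23], and so is separability [18]. For PDL, Carreiro and Venema [11] identified a syntactic fragment of the μ-calculus and a class of automata with the same expressive power, but these do not decide whether a formula has an equivalent in the fragment. Automata for first-order logic on infinite trees are given in [3]. Recent decidability results concern inputs built from a single word language: LTL formulas in [4], and "words-on-trees" languages in [24]. Thomas [29] studies CTL\* inside its extension by ω-regular path conditions, through a non-counting property. On finite trees, PDL and CTL\* have non-effective algebraic characterizations [6]. Our results do not transfer to finite trees, since termination is itself not expressible in the logics we consider.

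**Our contribution.** We give algorithms for the following problems, where equivalence is over finite Kripke structures.

1. Given a formula in $\Pi_2\cup\Sigma_2$, in particular an alternation-free one, is it expressible in PDL?
2. Given such a formula, is it expressible in $\mathsf{HS}_{ct}$? Is it expressible in $\mathsf{HS}_{st}$? The two answers always agree.
3. Given an HS formula whose atoms are regular expressions [8, 21], is it equivalent under the state-based semantics to a homogeneous HS formula?

The proofs use *tableaux*, finite devices that guess a labelling of the states and check only local conditions and the existence of finite paths. We first decide whether a property is defined by a tableau. We then turn tableaux for a property and its negation into a formula. This always succeeds for PDL. For HS, success is decided by a finite number of tests on regular word languages.

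Several ideas come from earlier work.

- The approximation and pumping in Section 4.1 adapt Rabin's argument for Büchi automata [27], with single finite paths in place of finite prefixes of a tree.
- Reducing definability to a boundedness question follows the work on weak definability in [12, 28]. The game in Section 4.2 follows the method of Bojańczyk [5].
- Section 5 combines Pratt's elimination of types [26] with Henckell's theorem [16]. Interpolants were extracted from elimination procedures in [2].
- For forward tableaux, Theorem 5.1(1) is a form of Craig interpolation for PDL, which is due to Borzechowski et al. [7]. We prove the form we need directly.

**Structure of the paper.** Section 2 fixes the logics, and Section 3 introduces tableaux. Section 4 decides the existence of a tableau. Section 5 separates tableaux by formulas. Section 6 derives the main theorems.

## 2 Preliminaries

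### 2.1 Kripke structures and words

Let $AP$ be a finite set of proposition letters. A *Kripke structure* is a tuple $K=(S,\delta,\lambda,s_0)$ with $\delta\subseteq S\times S$, $\lambda:S\to2^{AP}$ and $s_0\in S$. Every state has finitely many successors, and at least one. The set $S$ may be infinite and, as in [9], states need not be reachable from $s_0$.

A *trace*, or *$+$-walk*, is a non-empty finite path. A *$-$-walk* is a trace read backwards. We use the same terms in any directed graph. The *computation tree* $C(K)$ is the unwinding of $K$ from $s_0$.

For finite words, possibly with marked positions, $u\equiv_n v$ means that $u$ and $v$ satisfy the same first-order formulas of quantifier rank at most $n$. On unmarked words this is a congruence of finite index. A language is *star-free* if it is a union of $\equiv_n$-classes for some $n$; equivalently, if it is definable in LTL on finite words [13]. We write Reg and SF for the regular and the star-free languages.

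The following is the computability of aperiodic pointlike sets.

**Theorem 2.1** (Henckell [16]; see also [25]). *Given regular languages $L_1,\dots,L_r$, it is decidable whether for every $n$ some $\equiv_n$-class meets all of them.*

### 2.2 The μ-calculus and its automata

We use the standard modal μ-calculus [1]. The class $\Pi_2$ consists of the formulas of type $\nu\mu$ in the alternation hierarchy, and $\Sigma_2$ of their negations. Alternation-free formulas belong to both. By the finite model property [19], μ-calculus formulas that agree on finite structures agree on all structures.

An *automaton* has a finite set $Q$ of states, an initial state $q_0$, a parity condition, and transitions $(q,a,Y)$ with $a\in2^{AP}$ and $\emptyset\ne Y\subseteq Q$. A *move* at $(s,q)$ is a set $X\subseteq S\times Q$ such that:

- the first projection of $X$ is the set of successors of $s$;
- the second projection $Y$ of $X$ makes $(q,\lambda(s),Y)$ a transition.

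In the acceptance game, which starts at $(s_0,q_0)$, the automaton chooses a move and its opponent chooses a pair in it. The automaton wins the infinite plays that satisfy the parity condition. In a *Büchi* automaton the condition is to visit a set $F\subseteq Q$ infinitely often.

**Theorem 2.2** ([17]; for the second part see [1, 20]). *Every μ-calculus formula can be effectively translated into an equivalent automaton. For a formula in $\Pi_2$, one can obtain a Büchi automaton.*

### 2.3 Path logics

Let $\mathcal C$ be Reg or SF. The formulas of $\mathrm{PL}^\pm(\mathcal C)$ are built from proposition letters by Boolean connectives and the following rule. If $\Phi$ is a finite set of formulas, $R\subseteq(2^\Phi)^+$ belongs to $\mathcal C$, and $\epsilon\in\{+,-\}$, then $\langle R\rangle^\epsilon$ is a formula.

The *$\Phi$-letter* of a state is the set of members of $\Phi$ true there. The *$\Phi$-word* of a walk is the sequence of its $\Phi$-letters. The formula $\langle R\rangle^\epsilon$ holds at $s$ if some $\epsilon$-walk from $s$ has its $\Phi$-word in $R$. A structure satisfies a formula if its initial state does.

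We write $\mathrm{PL}(\mathcal C)$ for the *forward* fragment, in which $\epsilon$ is always $+$. The logic $\mathrm{PL}(\mathrm{Reg})$ is PDL with one atomic program, and it translates into the alternation-free μ-calculus. The logic $\mathrm{PL}(\mathrm{SF})$ consists, up to equivalence, of the state formulas of finitary CTL\*.

### 2.4 The interval temporal logic HS

All HS modalities are definable from $\langle B\rangle,\langle E\rangle,\langle\overline B\rangle,\langle\overline E\rangle$. Formulas are evaluated on traces. A letter $p$ holds on $\rho$ if it holds at all states of $\rho$. The four modalities quantify existentially over the proper prefixes, proper suffixes, proper right extensions and proper left extensions of $\rho$, respectively.

We write $K\models_{st}\theta$ if all traces from $s_0$ satisfy $\theta$, and $K\models_{ct}\theta$ if $C(K)\models_{st}\theta$. The logic $\mathsf{HS}^{re}$ also allows regular languages over $2^{AP}$ as atoms, which hold on the traces whose labelling they contain [8].

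**Theorem 2.3** ([9, Theorems 4.5 and 4.16, Corollary 4.7]).

1. *Every star-free language of non-empty words is defined by an HS formula using only $\langle B\rangle$ and $\langle E\rangle$, where an atom $a$ denotes $a^+$.*
2. *$\mathsf{HS}_{ct}$ and $\mathrm{PL}(\mathrm{SF})$ express the same properties of finite structures, and all of these are expressible in $\mathsf{HS}_{st}$.*

These translations are effective. We need a routine two-way counterpart.

**Lemma 2.4.** *Under the state-based semantics there are effective translations of $\mathsf{HS}^{re}$ into $\mathrm{PL}^\pm(\mathrm{Reg})$, of HS into $\mathrm{PL}^\pm(\mathrm{SF})$, and of $\mathrm{PL}^\pm(\mathrm{SF})$ into HS. They are valid on all structures.*

*Proof.* For each $\theta$ we find $\Phi$ and $R_\theta\in\mathcal C$ such that a trace satisfies $\theta$ exactly when its $\Phi$-word is in $R_\theta$. Put $\Gamma=2^\Phi$. Atoms and Boolean connectives are immediate. For $\langle B\rangle\theta$ and $\langle E\rangle\theta$, take $R_\theta\Gamma^+$ and $\Gamma^+R_\theta$.

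For $\langle\overline B\rangle\theta$, add the formula $\langle\Gamma(Z\cap\Gamma^+)\rangle^+$ to $\Phi$ for each residual $Z$ of $R_\theta$. A trace whose old $\Phi$-word is $w$ satisfies $\langle\overline B\rangle\theta$ exactly when its last state satisfies the formula for $Z=w^{-1}R_\theta$. Each set $\{w:w^{-1}R_\theta=Z\}$ is recognized by the syntactic monoid of $R_\theta$, so it belongs to $\mathcal C$. The case of $\langle\overline E\rangle$ is symmetric. Finally, $K\models_{st}\theta$ is expressed by $\neg\langle\Gamma^+\setminus R_\theta\rangle^+$.

Conversely, we translate each formula of $\mathrm{PL}^\pm(\mathrm{SF})$ into an HS formula that agrees with it on one-state traces. For $\langle R\rangle^+$, take the formula for $R$ from Theorem 2.3(1). Replace each atom $a$ by "every one-state subtrace has $\Phi$-letter $a$", which HS expresses by induction. If $\theta$ is the result, use $\theta\vee\langle\overline B\rangle\theta$. For $\langle R\rangle^-$, reverse $R$ and use $\langle\overline E\rangle$. At the top level, add the premise $[B]\bot$, which selects the one-state initial trace. ∎

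### 2.5 Three examples

The formula $\psi_1=\mu X.\,p\vee\Box X$ says that every computation reaches $p$. It is not expressible in PDL (Section 4.1).

The formula $\mu Y.\,\psi_1\vee\Diamond Y$ contains $\psi_1$, yet it only says that $p$ is reachable. Thus expressibility cannot be tested one subformula at a time.

The formula $\mu X.\,p\vee\Diamond\Diamond X$ is expressible in PDL. It is not expressible in $\mathrm{PL}(\mathrm{SF})$, because on a single computation it counts modulo 2.

Section 4 detects the kind of obstacle present in the first example, and Section 5 the kind present in the third.

## 3 Tableaux

**Definition 3.1** (Tableau). A *tableau* $T$ is a finite directed graph with vertex set $V$, a labelling $\lambda:V\to2^{AP}$, and a finite set of *obligations* $(v,R,\epsilon)$. Here $v\in V$, the language $R\subseteq vV^*$ is regular, and $\epsilon\in\{+,-\}$. The tableau is *forward* if every obligation has direction $+$.

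A *run* on $K$ is a map $h:S\to V$ that preserves labels and edges and meets all obligations. That is, whenever $h(s)=v$ and $(v,R,\epsilon)$ is an obligation, some $\epsilon$-walk from $s$ has its image in $R$.

Given a set $U\subseteq V$ of initial vertices, $(T,U)$ *accepts* $K$ if some run has $h(s_0)\in U$. It *defines* the class of structures that it accepts.

We assume that $(v,vV,+)$ is an obligation for every $v$. This does not change the runs, since every state has a successor.

**Lemma 3.2.** *From $\varphi\in\mathrm{PL}^\pm(\mathrm{Reg})$ one can compute $(T_\varphi,U_\varphi)$ such that every structure has exactly one run $h$, and $h(s)\in U_\varphi$ if and only if $s$ satisfies $\varphi$. If $\varphi$ is forward, so is $T_\varphi$.*

*Proof.* For every subformula $\langle R\rangle^\epsilon$, consider the formulas $\langle Z\rangle^\epsilon$ where $Z$ is a residual of $R$. The empty word is ignored. A vertex assigns truth values to these formulas and to the proposition letters. It thereby has a $\Phi$-letter $a(v)$ for each relevant $\Phi$. Keep only the vertices in which $\langle Z\rangle^\epsilon$ is true whenever $a(v)\in Z$.

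There is an edge from $v$ to $v'$ if the following hold for all $Z$:

- if $\langle a(v)^{-1}Z\rangle^+$ is true in $v'$, then $\langle Z\rangle^+$ is true in $v$;
- if $\langle a(v')^{-1}Z\rangle^-$ is true in $v$, then $\langle Z\rangle^-$ is true in $v'$.

Each $\langle Z\rangle^\epsilon$ true in $v$ gives the obligation to have an $\epsilon$-walk whose $\Phi$-word is in $Z$. Let $U_\varphi$ contain the vertices that make $\varphi$ true.

The actual truth values form a run. Conversely, every run assigns the actual truth values, by induction on nesting depth. A formula $\langle Z\rangle^\epsilon$ that is assigned true holds because of its obligation. One that holds is assigned true, by induction on the length of a witnessing walk. ∎

If $\varphi$ uses auxiliary proposition letters, we may erase them from the labels of $T_\varphi$. The resulting tableau defines the structures that have an expansion satisfying $\varphi$.

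**Lemma 3.3.** *Let $\varphi\in\mathrm{PL}^\pm(\mathrm{Reg})$.*

1. *If $\varphi$ has a model, it has a finite model.*
2. *For every finite $K$ there is a finite $K'$, bisimilar to $K$, that satisfies $\varphi$ if and only if $C(K)$ does.*

*Proof.* For (1), take the image of a model under its run of $T_\varphi$, with the images of its edges as transitions. Images of witnessing walks are witnessing walks, so the identity is a run on this finite structure. Apply Lemma 3.2.

For (2), let $h$ be the run on $C(K)$ and let $\pi:C(K)\to K$ be the projection. Let $K'$ be the image of $C(K)$ under $(\pi,h)$. Its first projection is a bisimulation, and its second projection is a run. ∎

## 4 Deciding the existence of a tableau

This section proves the following theorem.

**Theorem 4.1.** *Given a μ-calculus formula $\psi$ and a Büchi automaton $A$, it is decidable whether some forward tableau accepts all models of $\psi$ and no structure accepted by $A$. If so, one can compute such a tableau, together with an alternation-free formula defining the same class as the tableau.*

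### 4.1 Approximating Büchi acceptance

Fix $A$, with states $Q$, initial state $q_0$ and accepting set $F$. On a structure $K$, we define two monotone operators on subsets of $S\times Q$.

The set $\mathrm{Att}(W)$ is the least set $G$ containing every pair that has a move included in $G\cup(W\cap(S\times F))$. The *rank* of a pair is the stage at which it enters this least fixpoint.

A trace $t_0\cdots t_l$ *can be followed in $G$ from $q$* if there are states $q=p_0,\dots,p_l$ and moves $X_j\subseteq G$ at $(t_j,p_j)$ such that $(t_{j+1},p_{j+1})\in X_j$ for all $j<l$. The moves may depend on the whole trace. The set $\mathrm{Path}(G)$ consists of the pairs $(s,q)$ such that every trace from $s$ can be followed in $G$ from $q$.

Put
$$W_0=S\times Q,\qquad G_{i+1}=\mathrm{Att}(W_i),\qquad W_{i+1}=\mathrm{Path}(G_{i+1}).$$
Both sequences decrease. We say that $K$ is *$k$-accepted* if $(s_0,q_0)\in W_k$.

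The winning region $W$ of the acceptance game satisfies $W\subseteq\mathrm{Att}(W)$ and $W\subseteq\mathrm{Path}(W)$. Hence **every structure accepted by $A$ is $k$-accepted for all $k$**.

**Lemma 4.2.** *For every $k$, the structures that are not $k$-accepted are defined by a forward tableau and by an alternation-free formula, both computable.*

*Proof.* For $G\subseteq S\times Q$, write $G(t)=\{p:(t,p)\in G\}$. Let $t$ be a successor of $s$. The pair $(t,p)$ belongs to a move included in $G$ at $(s,q)$ exactly when there is a transition $(q,\lambda(s),Y)$ such that:

- $Y$ meets $G(t')$ for every successor $t'$ of $s$;
- every member of $Y$ belongs to $G(t')$ for some successor $t'$;
- $p\in Y\cap G(t)$.

These are modal conditions on $s$ and $t$. Thus the traces that can be followed form a regular language over modal tests, and $\mathrm{Path}(G)$ is PDL-definable from the components of $G$. The set $\mathrm{Att}(W)$ is a simultaneous least fixpoint of modal formulas in the components of $W$. Substituting closed formulas $k$ times gives the alternation-free formula.

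For the tableau, use auxiliary letters to describe sets $W'_0,\dots,W'_k$ and $G'_1,\dots,G'_k$. Require $(s_0,q_0)\notin W'_k$, and require the following on all reachable states:

- $W'_0$ contains every pair;
- $G'_{i+1}$ is closed under the rule defining $\mathrm{Att}(W'_i)$;
- $W'_{i+1}\supseteq\mathrm{Path}(G'_{i+1})$.

This is a PDL formula. If $K$ is not $k$-accepted, the actual sets satisfy it. Conversely, by monotonicity, any solution contains the actual sets on the reachable part of $K$. Apply Lemma 3.2 and erase the auxiliary letters. ∎

The next lemma shows that no other tableaux need to be considered.

**Lemma 4.3.** *Suppose that a forward tableau $(T,U)$ accepts no structure accepted by $A$. Then there is a $k$ such that it accepts no $k$-accepted structure.*

*Proof.* Let $\mathcal Z$ be the finite set of residuals of the languages in the obligations of $T$, and put $k=|V|\cdot2^{|\mathcal Z|}\cdot|Q|$. Suppose that $K$ is $k$-accepted and has a run $h$ with $h(s_0)\in U$. We build a tree accepted by both $(T,U)$ and $A$.

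The *type* of a state $s$ consists of $h(s)$ and the set of those $Z\in\mathcal Z$ that contain the image of a trace from $s$. The sets
$$N_i=\{(\mathrm{type}(s),q):(s,q)\in W_i\}$$
decrease and have at most $k$ elements. So $N_i=N_{i+1}$ for some $i\le k$. Fix this $i$.

*Fragments.* Let $(s,q)\in W_{i+1}$, and let $\rho$ be a trace from $s$, extended if necessary to have at least one edge. We build a finite tree whose nodes carry pairs, with $(s,q)$ at the root.

Follow $\rho$ in $G_{i+1}$. Give each node before the end of $\rho$ one child for every pair in the move used there. The nodes not yet expanded carry pairs in $\mathrm{Att}(W_i)$. Expand each of them by moves that decrease the rank, until pairs in $W_i\cap(S\times F)$ are reached.

In the resulting *fragment*, the children of every inner node form a move, all leaves carry pairs in $W_i\cap(S\times F)$, and a copy of $\rho$ starts at the root.

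*The tree.* Start with one node carrying $(s_0,q_0)\in W_i$, and proceed in rounds. In each round, consider every leaf, carrying a pair $(s,q)\in W_i$. Replace $s$ by a state $s'$ of the same type with $(s',q)\in W_{i+1}$, and graft a fragment for $(s',q)$. It remains to choose the trace used for that fragment.

A *task* is located at a node and names a language $Z$ in the type of that node. It asks for a downward path from the node with image in $Z$. Every new node issues one task for each obligation of its vertex. Each round creates finitely many tasks, so we can number them in order of creation.

When a leaf is expanded, use a trace from $s'$ that witnesses the oldest task located there. If there is no such task, use any trace. The fragment completes this oldest task.

Every other task at that leaf, and every task issued at an inner node of the fragment, also has a witnessing trace in $K$. Follow a copy of that trace down the fragment. This is possible because an inner node has a child for each successor of its state. If the trace ends inside the fragment, the task is completed. Otherwise it reaches a leaf. Move the task there, replacing its language by the residual for the vertices passed before the leaf. That residual belongs to the type of the leaf.

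Once all older tasks are completed, a task is the oldest at its leaf. By induction, every task is completed.

Label the limit tree as in $K$. The replacements preserve vertices, and hence labels. So $h$ induces a run of $T$ with its root in $U$. The second components give a strategy for $A$. Every branch passes through leaves of infinitely many fragments, so it visits $F$ infinitely often. Both devices accept the tree, a contradiction. ∎

For example, $\neg\psi_1$ from Section 2.5 has an automaton with two accepting states $q,\top$ and transitions $(q,\emptyset,\{q,\top\})$ and $(\top,a,\{\top\})$. A single computation that first reaches $p$ after $2k$ steps satisfies $\psi_1$ and is $k$-accepted. Hence $\psi_1$ has no forward tableau, and no equivalent in PDL.

### 4.2 A game for the bound

By Lemmas 4.2 and 4.3, it remains to decide whether there is a $k$ such that no model of $\psi$ is $k$-accepted. We first describe $k$-acceptance by local rules.

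A *claim* is a state $q\in Q$ or a non-empty set $Z\subseteq Q$. Every claim *holds at level $0$* at every state. For $j\ge1$:

- the state claim $q$ holds at $s$ at level $j$ if $(s,q)\in G_j$;
- the set claim $Z$ holds at $s$ at level $j$ if every trace from $s$ can be followed in $G_j$ from some member of $Z$.

Thus $\{q\}$ holds at $s$ at level $j$ exactly when $(s,q)\in W_j$.

A *step* for a claim at $s$ is a set of triples $(t,d,f)$, where $t$ is a successor of $s$, $d$ is a claim, and $f\in\{0,1\}$. A triple with $f=1$ is *flagged*. Steps are obtained as follows.

- For a state claim $q$, choose a move $X$ at $(s,q)$. For each $(t,p)\in X$, include either $(t,p,0)$ or $(t,\{p\},1)$. The second option requires $p\in F$.
- For a set claim $Z$, choose a non-empty union $X$ of moves at pairs $(s,q)$ with $q\in Z$. Include $(t,p,0)$ for every $(t,p)\in X$, and $(t,X(t),0)$ for every successor $t$.

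A step remains a step when a successor is duplicated, or when two successors with the same triples are identified. Moreover:

$(\ast)$ *If a claim holds at level $j\ge1$, it has a step in which every triple $(t,d,f)$ has $d$ holding at $t$ at level $j-f$. For a state claim, the unflagged triples can be taken to have smaller rank in $G_j$.*

For state claims, this is the definition of $\mathrm{Att}$. For a set claim $Z$, let $X$ be the union of all moves included in $G_j$ from members of $Z$.

Let $P$ be an automaton for $\psi$, with initial state $r_0$. We define a finite game between Builder and Challenger. A position is a pair $(r,H)$, where $r$ is a state of $P$ and $H$ is a set of claims, called *present*. The initial position is $(r_0,\{\{q_0\}\})$. A round is played as follows.

1. Builder chooses a label $a$ and a non-empty set of *children*. A child is a pair $(r',E)$, where $E$ is a set of *edges* $(d,d',f)$ with $d\in H$. The states $r'$ must form a transition of $P$ from $r$ on $a$. For each $d\in H$, the edges leaving $d$ must describe a step for $d$ at a state with label $a$ and these children as successors.
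2. Challenger chooses a child $(r',E)$ and *keeps* a subset of $E$. The next position consists of $r'$ and the targets of the kept edges.

Builder loses if he cannot move. A *thread* is a path of kept edges starting from the initial claim. Challenger wins an infinite play if both of the following hold:

- **(a)** every infinite thread has finitely many flags;
- **(b)** the sequence of states of $P$ is rejecting, or some infinite thread eventually contains only state claims.

This condition is ω-regular. By the Büchi–Landweber theorem [10], the winner is computable and has a finite-memory winning strategy.

**Lemma 4.4.** *Challenger wins if and only if, for some $k$, no model of $\psi$ is $k$-accepted. In that case such a $k$ is computable.*

*Proof.* Given $k$, define the *level* $\ell(d)$ of a present claim as $k$ minus the least number of flags on a thread reaching it.

*Suppose that Challenger wins.* Fix a finite-memory winning strategy. Let $m$ be the number of triples consisting of a position, a memory state and a claim.

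No finite thread in a play consistent with the strategy has more than $m$ flags. Otherwise a triple would repeat along the thread with a flag in between. Builder could then repeat that part of the play forever, violating (a).

Put $k=m+1$, and suppose that a model $K$ of $\psi$ is $k$-accepted. All present claims have level at least 1. Builder plays along $K$, maintaining that every present claim $d$ holds at the current state at level $\ell(d)$.

He chooses the steps given by $(\ast)$ at these levels, and follows a winning strategy of $P$ on $K$. For every pair $(t,r')$ in the move of $P$, he offers the child consisting of $r'$ and the edges that the steps send to $t$. When Challenger chooses a child, he continues from a corresponding pair. The invariant is preserved, because the new level of $d'$ is the maximum of $\ell(d)-f$ over the kept edges $(d,d',f)$.

The resulting sequence of states of $P$ is accepting. Suppose that a thread eventually contains only state claims. From then on it has no flags, so its levels do not decrease, and they eventually equal some $j\le k$. After that, its rank in $G_j$ decreases forever, which is impossible. Thus (b) fails, contradicting the choice of strategy.

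*Suppose that Builder wins.* Fix a winning strategy and any $k\ge1$. Let Challenger keep edges by the following rule. For each target $d'$, compute the maximum of $\ell(d)-f$ over the edges $(d,d',f)$ of the chosen child. If it is positive, keep the edges attaining it. Otherwise keep no edge into $d'$.

Along every thread, the level then decreases by exactly the number of flags and stays positive. So (a) holds.

Let Challenger choose children in all possible ways. The plays form a finitely branching labelled tree $K$. Since Builder wins, (b) fails on every branch. In particular $P$ accepts $K$, so $K\models\psi$.

We prove by induction on $j$ that every present claim of level at least $j$ holds at level $j$. The case $j=0$ is trivial. Consider the step of a present claim of level at least $j+1$. The targets of its unflagged triples are present with level at least $j+1$, whether or not those edges were kept. The targets of its flagged triples hold at level $j$, by induction.

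Suppose that a state claim of level at least $j+1$ is not in $G_{j+1}=\mathrm{Att}(W_j)$. Then the target of one of its unflagged triples is not in $G_{j+1}$ either. Continuing gives an infinite sequence of present state claims with non-decreasing levels. Once the levels are constant, the connecting edges are kept. Every present claim is reached by a thread, so some infinite thread eventually contains only state claims. This contradicts the failure of (b).

Consequently, the steps of set claims of level at least $j+1$ use only moves included in $G_{j+1}$, and lead again to such set claims. By induction on its length, every trace can be followed as these claims require.

Taking $j=k$ at the root shows that $K$ is $k$-accepted. ∎

*Proof of Theorem 4.1.* Solve the game. If Challenger wins, Lemma 4.4 gives $k$, and Lemma 4.2 gives the tableau and the formula. If Builder wins, $\psi$ has a $k$-accepted model for every $k$. By Lemma 4.3, no suitable tableau exists. ∎

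## 5 Separating tableaux by formulas

Let $T$ be a tableau and $U_1,U_2\subseteq V$. A *separator* is a formula true in every structure accepted by $(T,U_1)$ and false in every structure accepted by $(T,U_2)$. Two different tableaux are handled by taking their disjoint union.

**Theorem 5.1.**

1. *If no structure is accepted by both $(T,U_1)$ and $(T,U_2)$, one can compute a separator in $\mathrm{PL}^\pm(\mathrm{Reg})$.*
2. *It is decidable whether there is a separator in $\mathrm{PL}^\pm(\mathrm{SF})$, and one can be computed if it exists.*

*If $T$ is forward, the computed separators are forward.*

We prove both parts together, with $\mathcal C$ equal to Reg or SF.

### 5.1 Eliminating sets of vertices

A *colour* is a possibly empty set of vertices with the same label. We maintain a family $\mathcal F$ of colours, closed under subsets, and formulas $\kappa_c\in\mathrm{PL}^\pm(\mathcal C)$ for $c\in\mathcal F$. The invariant is:

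$(\dagger)$ *Every state $s$ of every structure satisfies exactly one $\kappa_c$. For this colour $c$, every run $h$ has $h(s)\in c$.*

Initially $\mathcal F$ contains all colours, and a state receives the set of all vertices with its label.

An obligation $o=(v,R,\epsilon)$ is *at $c$* if $v\in c$. For such $c$ and $o$, we define regular languages over the alphabet $\mathcal F$.

- For $u\in c$, the language $L_u$ consists of the words $c_0\cdots c_l$ with $c_0=c$ for which $T$ has an $\epsilon$-walk $u=v_0,\dots,v_l$ with $v_i\in c_i$ for all $i$.
- The language $L_o$ is defined like $L_v$, with the additional requirement $v_0\cdots v_l\in R$.

We say that $o$ *refutes* $c$ if $\mathcal F^+$ has a finite partition into languages of $\mathcal C$ in which each block is disjoint from $L_o$ or from some $L_u$.

For Reg, this means that the intersection of all these languages is empty. For SF, it means that for some $n$ no $\equiv_n$-class meets them all, which is decidable by Theorem 2.1. In both cases the partition can be computed.

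**Lemma 5.2.** *If a maximal colour $c\in\mathcal F$ is refuted, one can compute formulas satisfying $(\dagger)$ for $\mathcal F\setminus\{c\}$.*

*Proof.* Let $o=(v,R,\epsilon)$ refute $c$. For $u\in c$, let $J_u$ be the union of the blocks disjoint from $L_u$. Fix an order on $c$, and recolour each state $s$ of colour $c$ as follows.

- If, for some $u$, an $\epsilon$-walk from $s$ has its old colour word in $J_u$, take the first such $u$ and assign $c\setminus\{u\}$.
- Otherwise assign $c\setminus\{v\}$.

These cases are expressed by the formulas $\langle J_u\rangle^\epsilon$, with the old colours as tests.

Let $h$ be a run. If $h(s)=u$, every $\epsilon$-walk from $s$ has its colour word in $L_u$. So the first case never removes $h(s)$. If $h(s)=v$, some walk has its colour word in $L_o$. The block of that word is disjoint from some $L_u$, so the second case does not apply. ∎

Apply Lemma 5.2 until no maximal colour is refuted. If $T$ is forward, all formulas produced are forward. If no remaining colour meets both $U_1$ and $U_2$, then by $(\dagger)$ the formula
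$$\bigvee_{c\cap U_1\ne\emptyset}\kappa_c$$
is a separator.

### 5.2 Models for the remaining sets

Suppose instead that some maximal colour $c_*$ contains $u_1\in U_1$ and $u_2\in U_2$. Fix a number $n$.

Let $c$ be maximal and let $o=(v,R,\epsilon)$ be at $c$. Since $o$ does not refute $c$, there are words $w(c,o,u)\in L_u$, for $u\in c$, with $w(c,o,v)\in L_o$. They can be chosen all equal if $\mathcal C=\mathrm{Reg}$, and pairwise $\equiv_n$-equivalent if $\mathcal C=\mathrm{SF}$.

Replace every letter by a fixed maximal colour containing it. This preserves all the stated properties, so we may assume that all letters are maximal. For each word, fix a walk in $T$ that witnesses its membership in $L_u$, or in $L_o$ when $u=v$.

For $i=1,2$, build a structure $M_i$ from an initial node carrying $(c_*,u_i)$. For every node $x$ carrying $(c,u)$ and every obligation $o$ at $c$, attach a walk
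$$x=x_0,x_1,\dots,x_l$$
in the direction of $o$, with $x_1,\dots,x_l$ new. The node $x_j$ carries the $j$-th letter of $w(c,o,u)$ and the $j$-th vertex of the chosen walk. We call this an *arm*. Repeat the construction at all new nodes, and give each node the label of its vertex.

The result is an oriented tree in which every node has finitely many neighbours. Every node has a successor, because of the obligation $(u,uV,+)$. The vertices form a run: an obligation of $u$ is at $c$, and its arm fulfils it. Thus $(T,U_i)$ accepts $M_i$.

If $\mathcal C=\mathrm{Reg}$, the words do not depend on $u$. Hence $M_1$ and $M_2$ are isomorphic as Kripke structures, and one structure is accepted from both sets. This proves Theorem 5.1(1).

For SF, we show that the two structures cannot be distinguished when $n$ is large.

The *address* of a node is the sequence $(o_1,w_1,j_1)\cdots(o_d,w_d,j_d)$ describing the arms that lead to it. Each triple lists the obligation of an arm, its word, and the position $j_e\ge1$ reached on it. The root has the empty address.

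Two nodes of $M_1\cup M_2$ are *$m$-similar* if their addresses have the same length and the same obligations, and $(w_e,j_e)\equiv_m(w'_e,j'_e)$ for every $e$. Similar nodes have the same colour, and hence the same label.

**Lemma 5.3.** *For every $\varphi\in\mathrm{PL}^\pm(\mathrm{SF})$ there is an $m\ge1$, independent of $n$, such that $m$-similar nodes agree on $\varphi$ whenever $n\ge m$.*

*Proof.* We use induction on $\varphi$. Letters and Boolean connectives are immediate. Let $\varphi=\langle R\rangle^\epsilon$, with tests $\Phi$. Let $m_0\ge1$ work for all members of $\Phi$, and let $R$ be a union of $\equiv_r$-classes. Put
$$m_1=m_0+r,\qquad m=m_1+1.$$

Let $x,x'$ be $m$-similar and let $\rho$ be an $\epsilon$-walk from $x$. It suffices to find an $\epsilon$-walk from $x'$ whose $\Phi$-word is $\equiv_r$-equivalent to that of $\rho$.

A directed walk in an oriented tree is a simple path. Split $\rho$ into maximal pieces, each lying in one arm, with consecutive pieces sharing an endpoint. We match the pieces in order, keeping the current endpoints $y,y'$ $m_1$-similar. There are two cases.

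*The piece lies in the arm on which $y$ was created.* It goes from a position $i\ge1$ of a word $w$ to a position $j$. Since $\rho$ is simple, all earlier pieces ended at position 0 of their arms. So the addresses of $y,y'$ are corresponding prefixes of those of $x,x'$, and $y,y'$ are $m$-similar. If $y'$ is at position $i'$ of $w'$, choose $j'$ with
$$(w,i,j)\equiv_{m_1}(w',i',j').$$

*The piece lies in an arm attached at $y$.* It goes from position 0 of a word $w$ to a position $j\ge1$. The node $y'$ has the same colour as $y$, so it has an arm for the same obligation, with a word $w'\equiv_n w$. Choose $j'$ with
$$(w,j)\equiv_{m_1}(w',j').$$

In both cases $j'=0$ exactly when $j=0$, and the new endpoints are $m_1$-similar. The two arms have the same orientation and are traversed in the same direction, so the matched piece is an $\epsilon$-walk.

The two arms are attached at $m_0$-similar nodes. Therefore positions on them with the same $\equiv_{m_0}$-type carry $m_0$-similar nodes, which have the same $\Phi$-letter by induction. Thus the $\Phi$-letter of a position is defined in both words by the same formulas of rank $m_0$.

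A sentence of rank $r$ about the $\Phi$-word of a piece, with its first node omitted, now translates into a formula of rank $m_0+r$ about the marked word. So these $\Phi$-words are $\equiv_r$-equivalent. The nodes $x,x'$ have the same $\Phi$-letter, and $\equiv_r$ is a congruence. Concatenating the pieces completes the proof. ∎

The roots of $M_1$ and $M_2$ are $m$-similar for every $m$. For any proposed separator in $\mathrm{PL}^\pm(\mathrm{SF})$, Lemma 5.3 therefore gives an $n$ for which it fails.

Hence such a separator exists exactly when the elimination leaves no colour meeting both $U_1$ and $U_2$. This proves Theorem 5.1(2).

## 6 Deciding expressibility

We begin with two characterizations that hold for the whole μ-calculus.

**Proposition 6.1.** *A μ-calculus formula is expressible in PDL if and only if both it and its negation are defined by forward tableaux.*

*Proof.* One direction is Lemma 3.2. The other is Theorem 5.1(1). ∎

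**Proposition 6.2.** *Over finite Kripke structures, a μ-calculus formula is expressible in $\mathsf{HS}_{st}$ if and only if it is expressible in $\mathsf{HS}_{ct}$.*

*Proof.* One direction is Theorem 2.3(2). For the other, let $\theta$ express $\psi$ under the state-based semantics, and let $K$ be finite. Apply Lemma 3.3(2) to the translation of $\theta$ from Lemma 2.4, obtaining $K'$. Since $\psi$ is invariant under bisimulation,
$$K\models\psi\iff K'\models\psi\iff K'\models_{st}\theta\iff C(K)\models_{st}\theta\iff K\models_{ct}\theta.$$
∎

We can now prove the main result.

**Theorem 6.3.** *Let $\psi$ be a μ-calculus formula in $\Pi_2\cup\Sigma_2$, for instance an alternation-free formula. Over finite Kripke structures, it is decidable whether $\psi$ is expressible:*

1. *in PDL with one atomic program;*
2. *in $\mathsf{HS}_{ct}$, or equivalently in finitary CTL\*;*
3. *in $\mathsf{HS}_{st}$.*

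*In each case an equivalent formula can be computed when one exists.*

*Proof.* By Theorem 2.3 and Proposition 6.2, it suffices to treat $\mathrm{PL}(\mathrm{Reg})$ and $\mathrm{PL}(\mathrm{SF})$. Both translate into the μ-calculus, so equivalence on finite structures is equivalence on all structures. Both are closed under negation, so we may assume $\neg\psi\in\Pi_2$.

Compute a Büchi automaton for $\neg\psi$, and apply Theorem 4.1 to it and $\psi$. If the answer is negative, $\psi$ has no forward tableau. By Lemma 3.2, it is expressible in neither logic.

Otherwise we obtain a forward tableau defining $\psi$ and an alternation-free formula equivalent to $\psi$. That formula gives a Büchi automaton for $\psi$. Apply Theorem 4.1 to this automaton and $\neg\psi$. A negative answer again excludes both logics.

If both answers are positive, we have forward tableaux for $\psi$ and $\neg\psi$. Their separators are exactly the formulas equivalent to $\psi$. Theorem 5.1(1) computes one in PDL. Theorem 5.1(2) decides whether there is one in $\mathrm{PL}(\mathrm{SF})$, and computes it if so. ∎

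Section 5 also applies to properties that depend on the branching past.

**Theorem 6.4.** *Over finite Kripke structures and under the state-based semantics, the following problems are decidable, and a suitable HS formula can be computed when one exists.*

1. *Is a given $\mathsf{HS}^{re}$ formula equivalent to an HS formula?*
2. *Given two $\mathsf{HS}^{re}$ formulas, is there an HS formula satisfied by all models of the first and by no model of the second?*

*Proof.* By Lemma 2.4, both problems ask for a formula of $\mathrm{PL}^\pm(\mathrm{SF})$ that separates the finite models of two formulas $\varphi_1,\varphi_2\in\mathrm{PL}^\pm(\mathrm{Reg})$. In the first problem, $\varphi_2=\neg\varphi_1$.

By Lemma 3.3(1), a formula separates their finite models exactly when it separates all their models. Apply Theorem 5.1(2) to the tableaux of Lemma 3.2, and translate the result back by Lemma 2.4. ∎

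## 7 Conclusions and future work

For specifications in $\Pi_2\cup\Sigma_2$, expressibility with intervals can be settled mechanically under both branching semantics. There are two possible obstacles. The first is that the property or its negation cannot be certified by a finite labelling and witnessing finite paths. This is exactly the obstacle to expressibility in PDL. The second is that star-free conditions cannot tell the witnessing paths apart from the paths of competing certificates.

We have not decided expressibility for the full μ-calculus. The restriction on the input is used only once, to obtain the first Büchi automaton in Theorem 6.3. Since PDL is alternation-free, the general problems reduce to deciding whether a formula has an alternation-free equivalent: when it does, one can be found by enumeration.

We have also not determined the exact complexity of the procedures. Another open direction is to allow inputs from the two-way μ-calculus. These lack the finite model property, so expressibility in $\mathsf{HS}_{st}$ over finite structures would need a further argument.
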